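\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{On the Sum Capacity of the Gaussian X Channel with Mixed Interference: Upper Bounds Without a Genie}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-user Gaussian X channel with powers $P_1,P_2$ and cross gains satisfying $a^2\ge 1$ and $b^2\le 1$. We show that multiple access transmission to receiver 1 comes within $\frac12\log_2(1+P_1/a^2)$ bits of the sum capacity. The proof adds four rate inequalities by the chain rule, and needs no genie, no correlation parameter and no optimization. The result implies the main theorem of Praneeth Kumar and Bhashyam, which gives a larger gap under the further condition $a^2>(P_1+1)^2$. Their other two bounds follow by taking the messages in the opposite order.
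\end{abstract}

\section{Introduction and problem statement}
\label{sec:intro}
In the two-user X channel, transmitter $j$ sends a message $W_{ij}$ at rate $R_{ij}$ to receiver $i$, for all $i,j\in\{1,2\}$. The standard form of the real scalar Gaussian model is
\begin{IEEEeqnarray}{rCl}
Y_1&=&X_1+aX_2+Z_1,\\
Y_2&=&bX_1+X_2+Z_2,
\end{IEEEeqnarray}
where each noise is i.i.d.\ $\mathcal N(0,1)$ over time and independent of the messages. The four messages are independent and uniform. We group them by transmitter as
\[
M_1=(W_{11},W_{21}),\qquad M_2=(W_{12},W_{22}).
\]
The codeword $X_j^n$ is a function of $M_j$ and satisfies $\frac1n\sum_{k}E[X_{jk}^2]\le P_j$, where $P_j>0$. The sum capacity $C_{sum}$ is the supremum of $R_{11}+R_{12}+R_{21}+R_{22}$ over rates achievable with vanishing average error probability. We write $\gamma(x)=\frac12\log_2(1+x)$.

The sum capacity is known when one link is absent \cite{ChoMotGar07} and under noisy interference \cite{HuaCadJaf08}. Outer bounds based on deleting a link appear in \cite{JafSha08,PraCho13}, and a constant-gap approximation outside an outage set of channel gains appears in \cite{NieMad13}.

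The mixed interference regime consists of ${\cal R}_1=\{(a,b):a^2\ge1,\ b^2\le1\}$ and ${\cal R}_2=\{(a,b):a^2\le1,\ b^2\ge1\}$. Praneeth Kumar and Bhashyam \cite{KumBha15} bounded the loss incurred in ${\cal R}_1$ by using only the multiple access channel (MAC) to receiver 1. That MAC achieves the sum rate
\begin{equation}
R_{MAC,1}=\gamma(P_1+a^2P_2).
\end{equation}
Their main theorem \cite[Thm.~1]{KumBha15} states that, for $b^2\le1$ and $a^2>(P_1+1)^2$,
\begin{equation}
C_{sum}\le R_{MAC,1}+\frac12\log_2\left(\frac{1-\frac{P_1+1}{a^2}}{1-\frac{(P_1+1)^2}{a^2}}\right).
\label{eqn:oldA}
\end{equation}
It also gives a threshold on $a^2$ beyond which the gap is less than a prescribed $\delta>0$. Their proof, the only one we know of, supplies receiver 1 with a two-parameter genie signal whose noise is correlated with $Z_1$, and tunes the parameters using \cite[Lemma~8]{AnnVee09}. The same method is applied to the many-to-one X channel in \cite{PraBhaCho16}.

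Here we give receiver 1 no side information. We instead compare receiver 2 with noisier copies of $Y_1$. The results are the following.
\begin{enumerate}
\item Throughout ${\cal R}_1$, the gap $C_{sum}-R_{MAC,1}$ is at most $\gamma(P_1/a^2)$ (Theorem~\ref{thm1}). This implies both parts of \cite[Thm.~1]{KumBha15} (Corollary~\ref{cor1}).
\item Reversing the order of the messages bounds the gap by $\gamma(a^2b^2P_2)$ in ${\cal R}_1$, and by $\gamma(b^2P_1)$ whenever $a^2\ge1$ (Theorem~\ref{thm2}). These bounds imply \cite[Thms.~2 and 3]{KumBha15}.
\item The corresponding bounds in ${\cal R}_2$ follow by relabeling (Theorem~\ref{thm3}).
\end{enumerate}

Several ingredients come from earlier work. The order of the messages in Theorem~\ref{thm1}, and the degradation argument for $W_{21}$, are those of \cite{KumBha15}. Using an artificial output only for comparison is an instance of the auxiliary receiver approach of Gohari and Nair \cite{GohNai22}. Tan and Jafar \cite{TanJaf26} have also replaced genies by auxiliary observations, in a different argument for the interference channel. Our treatment of $W_{22}$, which is where we depart from \cite{KumBha15}, was suggested by the submodularity of the entropy of independent sums \cite{Mad08}. None of these results is invoked in the proofs.

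\section{Sum capacity bounds in Region ${\cal R}_1$}
We first record two textbook inequalities \cite{CovTho06} and define the noisier copies of $Y_1$. A sequence of codes with rates $R_{ij}$ and vanishing error probability is fixed throughout.

\subsection{Basic inequalities and degraded outputs}
Let $A$ be any collection of messages that excludes $W_{ij}$. Independence gives $nR_{ij}\le H(W_{ij}|A)$, so by Fano's inequality
\begin{equation}
n(R_{ij}-\epsilon_n)\le I(W_{ij};Y_i^n|A),
\label{eqn:fano}
\end{equation}
where $\epsilon_n\to0$.

Next, let $U^n$ be a function of a message $M$ with $\frac1n\sum_k\mathrm{Var}(U_k)\le P$, and let $Z^n$ be i.i.d.\ $\mathcal N(0,1)$ and independent of $M$. The scalar maximum entropy bound and the concavity of $\gamma$ give
\begin{equation}
I(M;U^n+Z^n)=h(U^n+Z^n)-h(Z^n)\le n\gamma(P).
\label{eqn:awgn}
\end{equation}
Since the variances of the independent inputs add, a special case is
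\begin{equation}
I(M_1,M_2;Y_1^n)\le nR_{MAC,1}.
\label{eqn:mac}
\end{equation}

Finally, let $Z_0^n$ be i.i.d.\ $\mathcal N(0,1)$ and independent of everything else. For $t^2\le1$, define
\begin{equation}
V_t^n=tY_1^n+\sqrt{1-t^2}\,Z_0^n=tX_1^n+taX_2^n+N_t^n.
\label{eqn:V}
\end{equation}
The noise $N_t^n=tZ_1^n+\sqrt{1-t^2}\,Z_0^n$ is again i.i.d.\ $\mathcal N(0,1)$ and independent of the messages. Also, $(M_1,M_2)\to Y_1^n\to V_t^n$ is a Markov chain.

\subsection{Upper bound with gap $\gamma(P_1/a^2)$}
\begin{theorem}
\label{thm1}
Let $a^2\ge1$ and $b^2\le1$.

(a) The sum capacity satisfies
\begin{equation}
C_{sum}\le R_{MAC,1}+\frac12\log_2\left(1+\frac{P_1}{a^2}\right).
\label{eqn:newA}
\end{equation}

(b) If also $a^2>P_1/(2^{2\delta}-1)$, where $\delta>0$, then $C_{sum}-R_{MAC,1}<\delta$.
\end{theorem}
\begin{IEEEproof}
(a) The idea is that $V_b$ contains $X_1$ with the same gain as $Y_2$ does, and $V_{1/a}$ contains $X_2$ with the same gain as $Y_2$ does. Each can therefore stand in for $Y_2$ once the other input is known.

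For the two messages to receiver 1, (\ref{eqn:fano}) gives
\begin{IEEEeqnarray}{rCl}
n(R_{12}-\epsilon_n)&\le&I(W_{12};Y_1^n),\label{eqn:r12}\\
n(R_{11}-\epsilon_n)&\le&I(W_{11};Y_1^n|M_2,W_{21}).\label{eqn:r11}
\end{IEEEeqnarray}
For $W_{21}$, it gives
\begin{IEEEeqnarray}{rCl}
n(R_{21}-\epsilon_n)&\le&I(W_{21};Y_2^n|M_2)\IEEEnonumber\\
&\stackrel{(i)}{=}&I(W_{21};V_b^n|M_2)\IEEEnonumber\\
&\stackrel{(ii)}{\le}&I(W_{21};Y_1^n|M_2).\label{eqn:r21}
\end{IEEEeqnarray}
In $(i)$, $X_2^n$ is known, and removing it from either output leaves $bX_1^n$ plus standard Gaussian noise independent of the messages. Step $(ii)$ is data processing.

For $W_{22}$, write $V^n=V_{1/a}^n=X_1^n/a+X_2^n+N_{1/a}^n$. Then
\begin{IEEEeqnarray}{rCl}
\IEEEeqnarraymulticol{3}{l}{n(R_{22}-\epsilon_n)\le I(W_{22};Y_2^n|W_{12},M_1)}\IEEEnonumber\\
\qquad&\stackrel{(iii)}{=}&I(W_{22};V^n|W_{12},M_1)\IEEEnonumber\\
&\le&I(W_{22},M_1;V^n|W_{12})\IEEEnonumber\\
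&=&I(W_{22};V^n|W_{12})+I(M_1;V^n|M_2)\IEEEnonumber\\
&\stackrel{(iv)}{\le}&I(W_{22};Y_1^n|W_{12})+n\gamma(P_1/a^2).\label{eqn:r22}
\end{IEEEeqnarray}
In $(iii)$, $X_1^n$ is known, and removing it from either output leaves $X_2^n$ plus standard Gaussian noise independent of the messages. The next two steps use the chain rule. In $(iv)$, the first term is bounded by data processing. The second term equals $I(M_1;X_1^n/a+N_{1/a}^n)$ and is bounded by (\ref{eqn:awgn}).

Now add (\ref{eqn:r12})--(\ref{eqn:r22}). The four mutual informations on the right are the chain rule expansion of $I(M_1,M_2;Y_1^n)$ in the order $W_{12},W_{22},W_{21},W_{11}$. Hence, by (\ref{eqn:mac}),
\[
\sum_{i,j}R_{ij}-4\epsilon_n\le R_{MAC,1}+\gamma(P_1/a^2).
\]
Letting $n\to\infty$ proves (\ref{eqn:newA}).

(b) The added hypothesis is equivalent to $\gamma(P_1/a^2)<\delta$.
\end{IEEEproof}

\begin{corollary}[{\cite[Thm.~1]{KumBha15}}]
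\label{cor1}
Let $b^2\le1$.

(a) If $a^2>(P_1+1)^2$, then (\ref{eqn:oldA}) holds.

(b) If $\delta>0$ and $a^2>\frac{(P_1+1)[(P_1+1)2^{2\delta}-1]}{2^{2\delta}-1}$, then $C_{sum}-R_{MAC,1}<\delta$.
\end{corollary}
\begin{IEEEproof}
Put $Q=P_1+1>1$ and $K=2^{2\delta}>1$.

(a) Since $a^2>Q^2>1$, Theorem~\ref{thm1}(a) applies, and
\begin{equation}
\frac{1-Q/a^2}{1-Q^2/a^2}=1+\frac{QP_1}{a^2-Q^2}>1+\frac{P_1}{a^2}.
\label{eqn:compare}
\end{equation}

(b) The threshold satisfies
\begin{equation}
\frac{Q(QK-1)}{K-1}=Q+\frac{QK(Q-1)}{K-1}>1+\frac{Q-1}{K-1}.
\label{eqn:threshold}
\end{equation}
Thus $a^2>1$ and $a^2>P_1/(K-1)$, and Theorem~\ref{thm1}(b) applies.
\end{IEEEproof}

\begin{remark}
The proof in \cite{KumBha15} first shows that all four messages can be recovered from $Y_1$ and a genie signal with noise level $\eta$ and noise correlation $\rho$. It then maximizes the joint entropy of the two signals, cancels one conditional mutual information by \cite[Lemma~8]{AnnVee09}, evaluates a second one, and optimizes over $(\eta,\rho)$. These last four steps are absent above, where the only Gaussian estimate is the scalar bound (\ref{eqn:awgn}). The cancellation requires $\eta\rho=(P_1+1)/a$ with $\eta^2\le1$ and $\rho^2<1$, which is the source of the condition $a^2>(P_1+1)^2$.
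\end{remark}

\subsection{Upper bounds from the opposite order}
\begin{theorem}
\label{thm2}
Let $a^2\ge1$.

(a) If $b^2\le1$, then $C_{sum}\le R_{MAC,1}+\gamma(a^2b^2P_2)$.

(b) For every $b$, $C_{sum}\le R_{MAC,1}+\gamma(b^2P_1)$.
\end{theorem}
\begin{IEEEproof}
We use the order $W_{11},W_{21},W_{22},W_{12}$. By (\ref{eqn:fano}), the substitution in step $(iii)$, and data processing,
\begin{IEEEeqnarray*}{rCl}
n(R_{11}-\epsilon_n)&\le&I(W_{11};Y_1^n),\\
n(R_{12}-\epsilon_n)&\le&I(W_{12};Y_1^n|M_1,W_{22}),\\
n(R_{22}-\epsilon_n)&\le&I(W_{22};V_{1/a}^n|M_1)\le I(W_{22};Y_1^n|M_1).
\end{IEEEeqnarray*}
By (\ref{eqn:mac}), the three right-hand sides together with $I(W_{21};Y_1^n|W_{11})$ sum to at most $nR_{MAC,1}$. It remains to bound $R_{21}$.

(a) For $b^2\le1$, the substitution in step $(i)$ and the argument of (\ref{eqn:r22}) give
\begin{IEEEeqnarray*}{rCl}
n(R_{21}-\epsilon_n)&\le&I(W_{21};V_b^n|W_{11},M_2)\\
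&\le&I(W_{21};V_b^n|W_{11})+I(M_2;V_b^n|M_1)\\
&\le&I(W_{21};Y_1^n|W_{11})+n\gamma(a^2b^2P_2).
\end{IEEEeqnarray*}

(b) For every $b$, (\ref{eqn:fano}) and (\ref{eqn:awgn}) give
\[
n(R_{21}-\epsilon_n)\le I(M_1;Y_2^n|M_2)\le n\gamma(b^2P_1).
\]
In each case, add the four rate bounds and let $n\to\infty$.
\end{IEEEproof}

\begin{remark}
By Theorems~\ref{thm1} and \ref{thm2}, the MAC at receiver 1 loses less than $\delta$ bits at every $(a,b)\in{\cal R}_1$ for which
\[
\min\{P_1/a^2,\ a^2b^2P_2,\ b^2P_1\}<2^{2\delta}-1.
\]
\end{remark}

\subsection{Comparison with the earlier bounds}
The three upper bounds of \cite{KumBha15} relate to those above as follows.

(1) By (\ref{eqn:compare}), the bound (\ref{eqn:newA}) is strictly smaller than (\ref{eqn:oldA}) wherever the latter applies. It also covers $1\le a^2\le(P_1+1)^2$.

(2) Now put $Q=a^2P_2+1$. For $a^2\ge1$ and $b^2<1/Q^2$, the gap in \cite[Thm.~2(a)]{KumBha15} is
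\[
\frac12\log_2\frac{1-b^2Q}{1-b^2Q^2}=\gamma\left(\frac{Qa^2b^2P_2}{1-b^2Q^2}\right)\ge\gamma(a^2b^2P_2).
\]
Part (b) of that theorem asserts a gap below $\delta$ when $a^2\ge1$ and $b^2Q(QK-1)/(K-1)<1$, with $K=2^{2\delta}$. Inequality (\ref{eqn:threshold}) holds for all $Q,K>1$, so this condition forces $b^2<1$ and $a^2b^2P_2<K-1$. Both parts therefore follow from Theorem~\ref{thm2}(a).

(3) Theorem~\ref{thm2}(b) is the bound of \cite[Thm.~3]{KumBha15}, which was derived there from the Z channel results of \cite{ChoMotGar07,JafSha08}.

\section{Sum capacity bounds in Region ${\cal R}_2$}
Exchanging the labels of both the transmitters and the receivers swaps $a$ with $b$ and $P_1$ with $P_2$, and preserves $C_{sum}$. With $R_{MAC,2}=\gamma(b^2P_1+P_2)$, Theorems~\ref{thm1}(a) and \ref{thm2} become the following statement. By the comparisons above, it implies \cite[Thms.~4--6]{KumBha15}.

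\begin{theorem}
\label{thm3}
If $b^2\ge1$, then $C_{sum}\le R_{MAC,2}+\gamma(a^2P_2)$. If also $a^2\le1$, then
\begin{equation}
C_{sum}\le R_{MAC,2}+\gamma\left(\min\{P_2/b^2,\ a^2b^2P_1\}\right).
\end{equation}
\end{theorem}

\section{Numerical Results}
Table~\ref{tab:gap} lists the gaps in (\ref{eqn:oldA}) and (\ref{eqn:newA}) for $P_1=10$. The entries are valid for every $P_2$ and every $b^2\le1$. At this power, Corollary~\ref{cor1}(b) guarantees a gap below half a bit for $a^2>231$, while Theorem~\ref{thm1}(b) does so for $a^2>10$.

\begin{table}[htbp]
\centering
\caption{Upper bounds on $C_{sum}-R_{MAC,1}$ in bits, $P_1=10$, $b^2\le1$}
\label{tab:gap}
\begin{tabular}{c|cccc}
\hline
$a^2$ & 10 & 100 & 150 & 1000\\
\hline
Genie-aided bound (\ref{eqn:oldA}) & n/a & n/a & 1.130 & 0.085\\
Theorem~\ref{thm1} & 0.500 & 0.069 & 0.047 & 0.007\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
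For $a^2\ge1$ and $b^2\le1$, three of the four rates of the Gaussian X channel are bounded by terms in one chain rule expansion of the information at receiver 1. The fourth exceeds the remaining term by at most $\frac12\log_2(1+P_1/a^2)$ bits per channel use. This gives a short proof of the main theorem of \cite{KumBha15}, with a smaller gap on a larger region. For a fixed target gap, the sufficient value of $a^2$ now grows linearly in $P_1$ instead of quadratically. The argument does not decide whether the MAC strategy is exactly optimal for large finite $a^2$ when $b\ne0$.

\end{document}
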